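\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Complexity Dichotomy for the Bounded-Error Hough Transform\\ along Smooth Curves and Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brady-Yong algorithm and its generalizations to arbitrary image size compute the Hough transform (HT) of an $n\times n$ image in $O(n^2\log n)$ summations, but their digital lines deviate from straight ones by an amount of order $\log n$.
The best published bound for a deviation independent of $n$ is $O(n^2\log^3 n)$.
This paper shows that, once subtractions and multiplications by bounded constants are admitted, error $1/2+\eps$ is attainable in $O(n^2\log n)$ operations for every fixed $\eps>0$.
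More generally, it classifies all smooth families of curves or hypersurfaces, given as graphs, in any fixed dimension and for arbitrary image size.
Let $N$ be the total size of the image and the Hough image.
If the number of parameters equals the image dimension and an explicit determinant is not identically zero, the HT with any fixed error above $1/2$ takes $\Theta(N\log N)$ operations, and the lower bound holds for every choice of digital patterns.
For all other such families, $O(N)$ summations suffice.
The algorithms return exact sums of pixels, without interpolation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Hough transform (HT)~\cite{Hough} assigns to each member of a parametric family of geometric shapes the sum of the pixels lying on it.
Straight lines are the classical case.
Applications also call for sinusoids in tomographic back-projection, hyperbolas in seismic imaging, planes in volumetric images, and rays issuing from a moving source in cone-beam tomography.
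An algorithm replaces each shape by a set of pixels called a pattern.
It is judged by the number of operations it performs and by the largest deviation of a pattern from its ideal shape.

These two criteria are in conflict already for lines.
The Brady-Yong algorithm~\cite{BY} and its extension to arbitrary image size by D.~Kazimirov, D.~Nikolaev, E.~Rybakova and A.~Terekhin~\cite{KNRT} use $\Theta(n^2\log n)$ summations.
They round once on each of the $\log_2 n$ recursion levels, and the error accumulates to about $(\log_2 n)/6$ pixels.
Two questions arise.
Is a growing error the necessary price of this speed?
And which families of shapes admit such speed at all?

We answer both for smooth families of curves and hypersurfaces given as graphs, in the model of linear computations with bounded coefficients.
Let $N$ be the total size of the input and the output.
For every such family and every fixed $\eps>0$, error $1/2+\eps$ is attainable in $O(N\log N)$ operations.
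This error is within $\eps$ of what rounding to the nearest pixel guarantees.
We also determine when the logarithm is needed.
It is needed exactly when the number of parameters equals the image dimension and the determinant~\eqref{eq:det} does not vanish identically.
In all other cases $O(N)$ summations suffice.
Section~\ref{sec:algorithm} describes the two algorithms, section~\ref{sec:analysis} proves the upper and lower bounds, and section~\ref{sec:examples} gives examples and states the limitations.

\section{Related works}
\label{sec:related}

In 1992, M.~Brady and W.~Yong introduced the fast HT for $n=2^q$~\cite{BY}.
S.~Karpenko and E.~Ershov proved that its maximal error is $q/6$ for even $q$~\cite{KE}.
The $FHT2DT$ algorithm~\cite{KNRT} works for every $n$, with at most $1.166\,n^2\log_2 n$ summations and error below $(\log_2 n)/6+1$.
Error $1/2$ is attained in $O(n^{8/3})$ summations by the algorithm of D.~Nikolaev \emph{et al.}~\cite{ASD}.
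In 2025, D.~Kazimirov and D.~Nikolaev~\cite{SP} developed Brady's superpixel idea~\cite{Brady} and obtained error $1/2+\eps$ in $O(n^2\log^3 n)$ summations.
To our knowledge, this is the best published bound for bounded error.

T.~Khanipov~\cite{Khanipov} proved that line patterns contained in strips of bounded width require $\Omega(n^2\log n)$ summations.
He asked what happens when subtraction is allowed, and he proposed studying the patterns of the generalized HT.

General families have been considered in computational geometry.
D.~Aiger \emph{et al.}~\cite{AKKSZ,ALHZ} perform voting for parametric surfaces by recursively grouping the surfaces that are close inside a cell.
A similar recursion is used in approximate halfspace range searching~\cite{FM}.
Each level receives an equal share of the permitted error, which costs a polylogarithmic factor.
Our Algorithm~\ref{alg:classes} uses this grouping idea.

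In numerical analysis, Radon transforms are evaluated in $O(N\log N)$ operations by chirp transforms~\cite{ACDISS}, by convolution in log-polar coordinates~\cite{Andersson} and, for curved families, by the butterfly algorithm of E.~Cand\`es, L.~Demanet and L.~Ying~\cite{CDY}.
These methods interpolate, so their outputs are weighted combinations of pixels rather than sums over patterns.
We borrow the pairing of image cubes with parameter cubes from the butterfly algorithm, and the identity $2xt=(x+t)^2-x^2-t^2$ from L.~Bluestein's Fourier transform algorithm for arbitrary length~\cite{Bluestein}.
Here the identity is applied to rounded pixel addresses, which lets many recursion levels be passed with a bounded number of roundings.
Our lower bound combines the determinant and spectral methods of J.~Morgenstern~\cite{Morgenstern} and B.~Chazelle~\cite{Chazelle} with an estimate of L.~H\"ormander~\cite{Hormander}.

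\section{Algorithm description}
\label{sec:algorithm}

\paragraph{The problem.}
We write $\Z_n=\{0,\dots,n-1\}$, $|\cdot|$ for the maximum norm, and $[y]=\lfloor y+1/2\rfloor$ for coordinatewise rounding.
Fix positive integers $k,m,p$ and put $d=k+m$.
A \emph{family} is a map $\Phi:[0,1]^k\times[0,1]^p\to\R^m$, $(u,\theta)\mapsto\Phi(u,\theta)$, which is $C^\infty$ in a neighbourhood of its domain.
It is a family of \emph{curves} if $k=1$ and of \emph{hypersurfaces} if $m=1$.
These two cases exhaust dimensions $d=2,3$.
Constants in $O(\cdot)$ depend only on $\Phi$ unless stated otherwise.

Let $n\ge2$ and $\nu=n-1$.
The image $I(x,y)$ is defined on $\Z_n^k\times\Z_n^m$ and is extended periodically in $y$, as in~\cite{KNRT}.
The ideal shape with parameter $t\in\Z_n^p$ is the graph of $l_t(x)=\nu\,\Phi(x/\nu,t/\nu)$.
A system of \emph{patterns} consists of functions $pat_t:\Z_n^k\to\Z^m$ that do not depend on $I$.
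Its Hough image and its orthotropic \emph{error} are
\[
J(t)=\sum_{x\in\Z_n^k} I\bigl(x,pat_t(x)\bigr),\qquad \max_{t,x}\,|pat_t(x)-l_t(x)|.
\]
An \emph{operation} forms $\alpha f+\alpha' f'$, where $f,f'$ are pixels or earlier results and $\alpha,\alpha'$ are complex constants of modulus at most~1.
It is a \emph{summation} if $\alpha=\alpha'=1$.
As in~\cite{KNRT,SP}, copying and the calculation of indices are not counted.
Neither the indices nor the constants depend on the image.

For $p=d$ and $\omega\in\R^m$, consider the determinant of the $d\times d$ matrix with blocks of $m$ and $k$ rows
\begin{equation}\label{eq:det}
\Delta(u,\theta,\omega)=\det\begin{pmatrix}\partial_\theta\Phi(u,\theta)\\ \partial_u\partial_\theta\bigl(\omega\cdot\Phi(u,\theta)\bigr)\end{pmatrix}.
\end{equation}
We call the family \emph{rotating} if $p=d$ and $\Delta\not\equiv0$.
For $m=1$ and $\omega=1$, this determinant is, up to sign, the rotational curvature of D.~Phong and E.~Stein~\cite{PS}.

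\paragraph{Straight lines.}
The basic device is easiest to see for $\Phi=\theta_1+\theta_2u$, that is, for the lines $l_t(x)=t_1+t_2x/\nu$ of~\cite{KNRT}.
Let $0<\eps\le1/2$, $\kappa=\lceil 3/(2\eps)\rceil$ and $Q_0(\zeta)=[\kappa\zeta^2/(2\nu)]$.
The integer $Q_0(x+t_2)-Q_0(x)-Q_0(t_2)$ differs from $\kappa t_2x/\nu$ by at most $3/2$.
Hence the patterns
\[
pat_t(x)=t_1+\bigl[\bigl(Q_0(x+t_2)-Q_0(x)-Q_0(t_2)\bigr)/\kappa\bigr]
\]
have error at most $1/2+\eps$.
With $G_0(x,y)=I(x,[(y-Q_0(x))/\kappa])$, their Hough image is
\[
J(t)=\sum_{x} G_0\bigl(x,\ \kappa t_1-Q_0(t_2)+Q_0(x+t_2)\bigr).
\]
All these values are read from one two-dimensional convolution of size $O(n)\times O(\kappa n)$ whose kernel is a digital parabola.
The fast Fourier transform (FFT) computes it in $O(\eps^{-1}n^2\log(n/\eps))$ operations.
A general family has no such global structure, so we use the device locally, to merge tables of partial sums.

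\paragraph{Tables.}
Assume that $p=d$ and that $k=1$ or $m=1$.
We partition $[0,1]^k$ and $[0,1]^p$ into dyadic cubes, half-open except at the upper faces of the unit cube.
The lowest corners of cubes $X$ and $\Theta$ are denoted by $u_X$ and $\theta_\Theta$.
For integers $i,j\ge0$ we always write
\[
a=2^{-i},\qquad b=2^{-j},\qquad h=ab.
\]
A \emph{table of type $(i,j)$} has an entry $T(X,\Theta,z)$ for every cube $X\subseteq[0,1]^k$ of side $a$, every cube $\Theta\subseteq[0,1]^d$ of side $b$, and every $z\in\Z^m$ with $|z|\le W/a$.
The constant $W$ is fixed in Lemma~1.
Thus a table has $O(h^{-d})$ entries.
It has \emph{deviation} at most $e$ if each entry has the form
\[
T(X,\Theta,z)=\sum_{x:\ x/\nu\in X} I(x,[\nu y_x]),\qquad |y_x-\Phi(x/\nu,\theta_\Theta)-hz|\le e,
\]
where the points $y_x\in\R^m$ depend on the entry but not on $I$.
If $a<1/\nu$, every such sum has at most one term.
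A table of deviation~0 is then obtained by copying pixels, and we call it $Init(i,j)$.

Three moves turn a table $T$ of type $(i,j)$ into a new table $T'$.
For a dyadic subcube $\Theta'$ of a cube $\Theta$ of side $b$, put
\[
D(X,\Theta')=\bigl(\Phi(u_X,\theta_{\Theta'})-\Phi(u_X,\theta_\Theta)\bigr)/h.
\]
The move $Join$ gives type $(i-1,j)$, and the move $Refine$ gives type $(i,j+1)$.
They are defined, respectively, by
\[
T'(X',\Theta,z)=\sum_{X\subset X'}T(X,\Theta,2z),\qquad
T'(X,\Theta',z)=T\bigl(X,\Theta,[z/2+D(X,\Theta')]\bigr).
\]

The move $Leap$ of length $\rho\ge1$ gives type $(i-\rho,j+\rho)$.
With $R=2^\rho$, it is \emph{admissible} if
\begin{equation}\label{eq:adm}
2\rho\le i\ \text{ and }\ \rho\le j,\qquad\text{that is,}\qquad R^2a\le1\ \text{ and }\ Rb\le1.
\end{equation}
Fix a cube $X'$ of side $Ra$ and a cube $\Theta$ of side $b$.
Their subcubes $X_\xi$ of side $a$ and $\Theta_\tau$ of side $b/R$ have corners $u_{X'}+a\xi$, $\xi\in\Z_R^k$, and $\theta_\Theta+b\tau/R$, $\tau\in\Z_R^d$.
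At the point $(u_{X'},\theta_\Theta)$, take the linear map $A=\partial_\theta\Phi:\R^d\to\R^m$ and the bilinear map $H=\partial_u\partial_\theta\Phi:\R^k\times\R^d\to\R^m$.
Since $d=k+m$, we can choose a $k$-dimensional subspace $V\subseteq\ker A$.
There are a \emph{symmetric} bilinear map $B:\R^k\times\R^k\to\R^m$ and a linear map $S:V\to\R^k$, both of norm $O(1)$, such that
\begin{equation}\label{eq:sym}
H(\xi,v)=B(\xi,Sv)\qquad(\xi\in\R^k,\ v\in V).
\end{equation}
Indeed, for $m=1$ let $B$ be the scalar product, and let $Sv$ represent the functional $H(\cdot,v)$.
For $k=1$ take a unit vector $v_0\in V$ and put $Sv_0=1$, $B(\xi,\sigma)=\xi\sigma H(1,v_0)$.

Let $v_\tau$ be the orthogonal projection of $\tau$ onto $V$.
Let $w_\tau$ be a point nearest to $\tau-v_\tau$ in the lattice generated by a fixed orthonormal basis of $V^\perp$.
Put $\sigma_\tau=[Sv_\tau]$ and $Q(\zeta)=[B(\zeta,\zeta)/(2R)]$.
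The leap is defined by
\begin{gather}
P(\xi,\tau)=[D(X_0,\Theta_\tau)]+[H(\xi,w_\tau)/R]+Q(\xi+\sigma_\tau)-Q(\xi)-Q(\sigma_\tau),\label{eq:P}\\
T'(X',\Theta_\tau,z)=\sum_{\xi\in\Z_R^k}T\bigl(X_\xi,\Theta,z+P(\xi,\tau)\bigr).\label{eq:leap}
\end{gather}
Lemma~1 evaluates these sums by convolutions.
A leap of length~0 does nothing.

The algorithm $FHTP$ (Fast HT by Parabolas, Algorithm~\ref{alg:main}) makes leaps whose lengths first roughly double and then roughly halve.
Short leaps are cheap, so they can be made with a smaller step $h$.
This makes the errors and the costs summable at the same time.
The constant $C_0\ge1$ depends only on $\Phi$ and is fixed in section~\ref{sec:analysis}.
We put
\[
g_r=\lceil 2\log_2(r+1)\rceil,\qquad\text{so that}\qquad g_0=0,\quad (r+1)^2\le2^{g_r}\le2(r+1)^2.
\]

\begin{algorithm}[ht]
\caption{$FHTP$}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n\ge2$, $0<\eps\le1/2$, image $I$, family $\Phi$ with $p=d$ and $\min(k,m)=1$
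\STATE \textbf{Output:} Hough image $J$
\STATE $q\gets\lceil\log_2(C_0n/\eps)\rceil$, \ $s\gets\lceil\log_2q\rceil$, \ $i_0\gets\lceil q/2\rceil$, \ $j_0\gets\lfloor q/2\rfloor$
\STATE $i_r\gets\lceil i_{r-1}/2\rceil$, \ $j_r\gets\lceil j_{r-1}/2\rceil$ for $r=1,\dots,s$ \COMMENT{$i_s=j_s=1$}
\STATE $T\gets Init(q-1+g_s,\ 1)$
\FOR{$r\gets s$ \textbf{downto} $1$}
\STATE apply $Leap$ of length $j_{r-1}-j_r$ to $T$ \COMMENT{from type $(q-j_r+g_r,\ j_r)$}
\STATE apply $Join$ to $T$, $g_r-g_{r-1}$ times
\ENDFOR
\FOR{$r\gets1$ \textbf{to} $s$}
\STATE apply $Refine$ to $T$, $g_r-g_{r-1}$ times
\STATE apply $Leap$ of length $i_{r-1}-i_r$ to $T$ \COMMENT{from type $(i_{r-1},\ q-i_{r-1}+g_r)$}
\ENDFOR
\STATE apply $Join$ to $T$ \COMMENT{final type $(0,\ q-1+g_s)$}
\STATE $J(t)\gets T([0,1]^k,\Theta,0)$ for $t\in\Z_n^d$, where $\Theta\ni t/\nu$
\end{algorithmic}
\end{algorithm}

\paragraph{Families that are not rotating.}
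Here no convolutions are needed, and $p$ may differ from $d$.
For a cube $X$ of side $a=2^{-i}$ and an integer $j\ge0$, Lemma~2 constructs a partition $\mathcal C(X,j)$ of $[0,1]^p$ into few classes such that
\begin{equation}\label{eq:class}
|\Phi(u,\theta)-\Phi(u,\theta')|=O(h)\qquad\text{for $u\in X$ and $\theta,\theta'$ in the same class.}
\end{equation}
The algorithm $FHTC$ (Fast HT by Classes, Algorithm~\ref{alg:classes}) keeps one sum for each class $Z$, in which a representative $\theta_Z$ is fixed.

\begin{algorithm}[ht]
\caption{$FHTC$}\label{alg:classes}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n\ge2$, $0<\eps\le1/2$, image $I$, family $\Phi$
\STATE \textbf{Output:} Hough image $J$
\STATE $q\gets\lceil\log_2(C_0n/\eps)\rceil$
\FOR{$i\gets q$ \textbf{downto} $0$}
\STATE $\mu\gets\min(i,q-i)$, \ $j\gets q-i+g_\mu$
\FOR{each cube $X$ of side $2^{-i}$ and each $Z\in\mathcal C(X,j)$}
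\IF{$i=q$}
\STATE $U(X,Z)\gets\sum_{x:\ x/\nu\in X}I(x,[\nu\Phi(x/\nu,\theta_Z)])$ \COMMENT{at most one term}
\ELSE
\STATE $U(X,Z)\gets\sum_{X''}U(X'',Z'')$ \COMMENT{$X''$ runs over the children of $X$, and $Z''\ni\theta_Z$}
\ENDIF
\ENDFOR
\ENDFOR
\STATE $J(t)\gets U([0,1]^k,Z)$ for $t\in\Z_n^p$, where $Z\ni t/\nu$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis of complexity and accuracy}
\label{sec:analysis}

The first lemma says that the error added by a leap does not grow with its length.

\medskip
\textbf{Lemma 1. For a suitable constant $W$, the three moves use only existing entries, provided that leaps are admissible.
$Join$ preserves the deviation, while $Refine$ and $Leap$ increase it by $O(h)$.
A leap reduces, by copying alone, to $O((Rh)^{-d})$ multiplications of a polynomial by a fixed polynomial with coefficients $0$ and $1$, both of degree $O(R^d)$.}

\textit{Proof.}
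The claims about $Join$ are immediate: the move doubles $a$ and $h$, and it doubles the index $z$.
Since $\partial_\theta\Phi$ and $\partial_u\partial_\theta\Phi$ are bounded, for $u\in X$ and $\Theta'\subset\Theta$ we have
\begin{equation}\label{eq:D}
|D(X,\Theta')|=O(1/a),\qquad \Phi(u,\theta_{\Theta'})=\Phi(u,\theta_\Theta)+hD(X,\Theta')+O(h).
\end{equation}

Next we show that, in an admissible leap,
\begin{equation}\label{eq:PD}
P(\xi,\tau)=D(X_\xi,\Theta_\tau)+O(1).
\end{equation}
The quantity $h\,(D(X_\xi,\Theta_\tau)-D(X_0,\Theta_\tau))$ is a mixed second difference of $\Phi$.
It therefore equals an average of $\partial_u\partial_\theta\Phi$ over points of $X'\times\Theta$, applied to the increments $a\xi$ and $b\tau/R$.
These increments have norms at most $Ra$ and $b$, and $\partial_u\partial_\theta\Phi=H+O(Ra+b)$ on $X'\times\Theta$.
Dividing by $h$ and using~\eqref{eq:adm}, we get
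\[
D(X_\xi,\Theta_\tau)-D(X_0,\Theta_\tau)=H(\xi,\tau)/R+O\bigl(R(Ra+b)\bigr)=H(\xi,\tau)/R+O(1).
\]
We have $\tau=v_\tau+w_\tau+O(1)$, $Sv_\tau=\sigma_\tau+O(1)$ and $|\xi|<R$.
So~\eqref{eq:sym} gives
\[
H(\xi,\tau)/R=H(\xi,w_\tau)/R+B(\xi,\sigma_\tau)/R+O(1).
\]
Since $B$ is symmetric, $B(\xi,\sigma_\tau)/R$ differs from $Q(\xi+\sigma_\tau)-Q(\xi)-Q(\sigma_\tau)$ by at most $3/2$.
This proves~\eqref{eq:PD}.

By~\eqref{eq:D} and~\eqref{eq:PD}, there is a constant $C$, independent of $W$, with $|D|+1/2\le C/a$ and $|P|\le C/a$.
Take $W=2C$.
Every index requested by $Refine$ or $Leap$ then has norm at most $W/(2a)+C/a=W/a$, so the entry exists.
In both moves the requested index $\tilde z$ satisfies $h\tilde z=h'z+hD(X,\Theta')+O(h)$, where $h'$ is the step of the new table.
By~\eqref{eq:D},
\[
\Phi(u,\theta_\Theta)+h\tilde z=\Phi(u,\theta_{\Theta'})+h'z+O(h)\qquad(u\in X).
\]
The cubes $X_\xi$ partition $X'$, so each position $x$ occurs exactly once in~\eqref{eq:leap}.
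Hence the deviation grows by $O(h)$.

It remains to evaluate~\eqref{eq:leap}.
Fix $X'$ and $\Theta$.
Since $|w_\tau|=O(R)$ and $\dim V^\perp=m$, the point $w_\tau$ takes $O(R^m)$ values.
For each value $w$, define
\[
G_w(\xi,y)=T\bigl(X_\xi,\Theta,\ y+[H(\xi,w)/R]-Q(\xi)\bigr),\qquad
K_w(\sigma,y)=\sum_\xi G_w\bigl(\xi,\ y+Q(\xi+\sigma)\bigr),
\]
where $G_w=0$ if $\xi\notin\Z_R^k$ or the entry does not exist.
Substituting~\eqref{eq:P}, we obtain the exact identity
\begin{equation}\label{eq:read}
T'(X',\Theta_\tau,z)=K_{w_\tau}\bigl(\sigma_\tau,\ z+[D(X_0,\Theta_\tau)]-Q(\sigma_\tau)\bigr).
\end{equation}

Let us find which values of $K_w$ are needed.
The first argument in~\eqref{eq:read} is $O(R)$.
Taylor's formula, $Rb\le1$ and $Av_\tau=0$ give
\[
D(X_0,\Theta_\tau)=\frac{(b/R)A\tau+O(b^2)}{ab}=\frac{Aw_\tau+O(1)}{Ra}.
\]
Moreover, $|z|\le W/(Ra)$, $|Q(\sigma_\tau)|=O(R)$ and $R\le1/(Ra)$.
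So, for all $\tau$ with $w_\tau=w$, the second argument lies in a single cube of side $O(1/(Ra))$.
Cover this cube by $O((R^2a)^{-m})$ tiles of side $R$.

For $|\sigma|=O(R)$, the array $K_w$ is the convolution of $G_w(-\xi,y)$ with the indicator of the set $\{(\zeta,-Q(\zeta)):|\zeta|\le C'R\}$, for a suitable constant $C'$.
This set has diameter $O(R)$.
Each tile therefore needs one $d$-dimensional convolution of arrays with sides $O(R)$.
After padding with zeros and listing the arrays lexicographically, this is a polynomial product of the stated kind.
There are $(Ra)^{-k}b^{-d}$ pairs $(X',\Theta)$, so the number of products is
\[
(Ra)^{-k}b^{-d}\cdot O(R^m)\cdot O\bigl((R^2a)^{-m}\bigr)=O\bigl((Rh)^{-d}\bigr).\qquad\square
\]

\medskip
\textbf{Theorem 1. Let $\Phi$ be a family of curves or hypersurfaces with $p=d$.
For all $n\ge2$ and $0<\eps\le1/2$, the $FHTP$ algorithm computes the Hough image for a system of patterns with error at most $1/2+\eps$ in
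\[
O\bigl((n/\eps)^d\log(n/\eps)\bigr)
\]
operations.
On integer images it can also be run without multiplications, using $O((n/\eps)^d\log^2(n/\eps))$ additions, subtractions and exact divisions by two.}

\textit{Proof.}
We first check the schedule.
We have $q\ge2$ and $g_s\ge2$.
The initial table thus has $a\le2^{-q}<1/\nu$, as $Init$ requires.
Induction confirms the types listed in Algorithm~\ref{alg:main}, and the first loop ends at type $(i_0,j_0)$.

In the first loop, $\rho=\lfloor j_{r-1}/2\rfloor$, so $\rho\le j_r$ and $2\rho\le j_0\le q-j_r$.
In the second loop, $\rho=\lfloor i_{r-1}/2\rfloor$, so $2\rho\le i_{r-1}$ and $\rho\le i_0/2\le j_0\le q-i_{r-1}$.
Hence all leaps are admissible.
Since $2^r<2q$, both leaps with index $r$ satisfy
\begin{equation}\label{eq:sched}
h=2^{-q-g_r},\qquad \rho\le 2^{-r}q+1/2\le2^{1-r}q.
\end{equation}

By Lemma~1, the leaps add $O(2^{-q}\sum_r(r+1)^{-2})=O(2^{-q})$ to the deviation.
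The refinements are applied to tables with $h=2^{-q},2^{-q-1},\dots$, once each, and also add $O(2^{-q})$.
In the last line $|t/\nu-\theta_\Theta|\le2^{-q}$.
Therefore
\[
J(t)=\sum_x I(x,[\nu y_{t,x}]),\qquad |y_{t,x}-\Phi(x/\nu,t/\nu)|\le C_12^{-q},
\]
where $C_1$ depends only on $\Phi$.
Choose $C_0\ge C_1$.
The patterns $pat_t(x)=[\nu y_{t,x}]$ then have error at most $1/2+\nu C_12^{-q}\le1/2+\eps$.

Suppose that a product of degree less than $L=2^\ell$ with a fixed $0$-$1$ factor costs $O(L\ell^\beta)$, where $\beta>0$ is a constant.
By Lemma~1, a leap costs $O(h^{-d}\rho^\beta)$.
By~\eqref{eq:sched}, all leaps together cost
\begin{equation}\label{eq:cost}
O\Bigl(2^{dq}q^\beta\sum_{r\ge1}(r+1)^{2d}\,2^{-\beta r}\Bigr)=O\bigl(2^{dq}q^\beta\bigr).
\end{equation}
Refinements only copy.
There are $g_s+1$ joins, each of cost $O(2^{dq}(s+1)^{2d})$.
As $s=\lceil\log_2q\rceil$, they also fit within~\eqref{eq:cost}.
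Recall that $2^q=O(n/\eps)$.

The FFT gives $\beta=1$.
We transform the variable factor, multiply pointwise by $L^{-1}$ times the transform of the fixed factor, and apply the unnormalized inverse transform.
All constants involved have modulus at most~1.

For the second claim we use Nussbaumer's recursion~\cite{Nussbaumer} for multiplication modulo $\mathsf x^L+1$.
Let the coefficients of the fixed factor be integers whose absolute values sum to at most $\Lambda\ge2$.
For $\ell\ge2$, put $L_1=2^{\lfloor\ell/2\rfloor}$, $L_2=2^{\lceil\ell/2\rceil}$ and $\mathsf y=\mathsf x^{L_1}$.
Both factors are polynomials in $\mathsf x$ of degree less than $L_1$ over the ring $\Z[\mathsf y]/(\mathsf y^{L_2}+1)$.
An FFT of length $2L_1$ with the root of unity $\mathsf y^{L_2/L_1}$ reduces their product to $2L_1$ products in that ring.
This takes $O(L\ell)$ additions, subtractions and exact halvings.
Multiplication by $\mathsf y$ is a signed cyclic shift, so each new fixed factor obeys the same bound $\Lambda$.
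The cost $f(\ell)$ per coefficient thus satisfies $f(\ell)\le2f(\lceil\ell/2\rceil)+O(\ell)$, and $f(1)=O(\log\Lambda)$ by doubling and adding.
Hence $f(\ell)=O(\ell\log\ell+\ell\log\Lambda)$.
Taking $\Lambda=L$ gives $\beta=2$. $\square$

\medskip
We turn to the families for which summations are enough.

\medskip
\textbf{Lemma 2. For every family and all $i,j\ge0$, there are partitions $\mathcal C(X,j)$ satisfying~\eqref{eq:class} with $O(2^{di+pj})$ classes in total over all cubes $X$ of side $2^{-i}$.
For a family of curves or hypersurfaces with $p=d$ and $\Delta\equiv0$, the total can be reduced to $O(2^{d(i+j)-\min(i,j)/2})$.}

\textit{Proof.}
Fix $X$.
Call a set of parameters \emph{narrow} if any two of its points $\theta,\theta'$ satisfy
\[
\Phi(u_X,\theta)-\Phi(u_X,\theta')=O(b),\qquad \partial_u\Phi(u,\theta)-\partial_u\Phi(u,\theta')=O(b)\quad(u\in X).
\]
Split a narrow set according to the value of $[\Phi(u_X,\theta)/h]$.
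By the first condition, there are $O(a^{-m})$ classes.
By the second, two graphs from one class differ on $X$ by at most $h+O(ab)$, which is~\eqref{eq:class}.
Cubes of side $b$ are narrow, and they give $O(a^{-k}b^{-p}a^{-m})$ classes in total.
This is the first claim.

For the second claim put $R=2^{\lfloor\min(i,j)/2\rfloor}$, so that $R^2a\le1$ and $R^2b\le1$.
It suffices to split each dyadic cube $\Theta^*$ of side $Rb$ into $O(R^{d-1}a^{-m})$ classes, since the total is then
\[
O\bigl(a^{-k}(Rb)^{-d}R^{d-1}a^{-m}\bigr)=O(h^{-d}/R).
\]
Take $A=\partial_\theta\Phi$ and $H=\partial_u\partial_\theta\Phi$ at $(u_X,\theta_{\Theta^*})$.

Suppose first that $\operatorname{rank}A<m$.
On each of the $R^d$ cubes $\Theta\subseteq\Theta^*$ of side $b$ we have
\[
\Phi(u_X,\theta)=\Phi(u_X,\theta_\Theta)+A(\theta-\theta_\Theta)+O(Rb^2).
\]
So the points $\Phi(u_X,\theta)/h$, $\theta\in\Theta$, form a set of diameter $O(1/a)$ within distance $O(Rb/a)$ of a hyperplane in $\R^m$.
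Their roundings take $O(a^{1-m}(1+Rb/a))=O(a^{-m}(a+Rb))=O(a^{-m}/R)$ values, as required.

Suppose now that $\operatorname{rank}A=m$.
Then there is $v\ne0$ with $Av=0$ and $H(\cdot,v)=0$.
For $m=1$, take a null vector of the matrix in~\eqref{eq:det} with $\omega=1$.
For $k=1$, let $v$ span $\ker A$.
If $H(1,v)$ were nonzero, the matrix in~\eqref{eq:det} with $\omega=H(1,v)$ would have no null vector, contrary to $\Delta\equiv0$.

Cut $\Theta^*$ into $O(R^{d-1})$ rods parallel to $v$, using a grid of step $b$ in $v^\perp$.
For $\theta,\theta'$ in one rod, $\theta-\theta'$ has norm at most $Rb$ and is within $O(b)$ of a multiple of $v$.
Therefore
\begin{align*}
\Phi(u_X,\theta)-\Phi(u_X,\theta')&=A(\theta-\theta')+O(R^2b^2)=O(b),\\
\partial_u\Phi(u,\theta)-\partial_u\Phi(u,\theta')&=H(\cdot,\theta-\theta')+O\bigl(Rb(a+Rb)\bigr)=O(b).
\end{align*}
Thus every rod is narrow and splits into $O(a^{-m})$ classes. $\square$

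\medskip
\textbf{Theorem 2. Let $\Phi$ be any family with $p\ne d$, or a family of curves or hypersurfaces with $p=d$ and $\Delta\equiv0$.
For all $n\ge2$ and $0<\eps\le1/2$, the $FHTC$ algorithm computes the Hough image for a system of patterns with error at most $1/2+\eps$ in $O((n/\eps)^{\max(p,d)})$ summations.}

\textit{Proof.}
By induction, $U(X,Z)$ contains exactly one pixel for each $x$ with $x/\nu\in X$.
Fix $t$ and $x$, and trace this pixel from $J(t)$ back to level $q$.
At each level $i$, the current parameter is replaced by the representative of its class.
By~\eqref{eq:class}, this changes $\Phi(x/\nu,\cdot)$ by $O(2^{-q-g_\mu})$, where $\mu=\min(i,q-i)$.
Each value of $\mu$ occurs at most twice, so the total change is $O(2^{-q})$.
As in Theorem~1, a large enough $C_0$ gives error at most $1/2+\eps$.

Let $M=\max(p,d)$.
If $p\ne d$, then $di+p(q-i)\le Mq-\mu$.
If $p=d$, we use the second claim of Lemma~2 and $\min(i,j)\ge\mu$.
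In both cases, level $i$ has $O(2^{Mq}\,2^{-\mu/2}(\mu+1)^{2p})$ classes.
Each class costs fewer than $2^k$ summations, and the sum over all levels is $O(2^{Mq})$. $\square$

\medskip
The lower bound uses the following result of H\"ormander~\cite{Hormander}.
Let $\chi\in C_c^\infty(\R^d\times\R^d)$, and let $\phi(\theta,\zeta)$ be real and smooth near the support of $\chi$, with $\det\partial_\theta\partial_\zeta\phi\ne0$ on that support.
Then the integral operator with kernel $e^{\mathrm i\lambda\phi}\chi$ has norm at most $C\lambda^{-d/2}$ on $L^2(\R^d)$ for all $\lambda\ge1$, where $C$ does not depend on $\lambda$.

\medskip
\textbf{Theorem 3. Let $\Phi$ be a rotating family, with any $k$ and $m$, and let $E>0$.
There are $c>0$ and $n_0$, depending only on $\Phi$ and $E$, such that for $n\ge n_0$ the Hough image of every system of patterns with error at most $E$ requires at least $c\,n^d\log n$ operations.}

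\textit{Proof.}
In this proof constants may depend on $E$.
We show that the matrix of the transform has many large singular values.

By continuity, $\Delta\ne0$ at some $(u_0,\theta_0,\omega_0)$ with $(u_0,\theta_0)$ in the open unit cube.
Put $y_0=\Phi(u_0,\theta_0)$.
Choose a nonzero smooth function $\chi(u,\theta,\omega)\ge0$ with compact support in $(0,1)^{k+d}\times\R^m$, on which $\Delta\ne0$ and $|\Phi-y_0|\le1/8$.
Let $\lambda=\eta\nu$, where $\eta>0$ is a small constant, and consider the kernel
\[
\mathcal K(\theta;u,y)=\int_{\R^m}e^{\mathrm i\lambda\,\omega\cdot(\Phi(u,\theta)-y)}\,\chi(u,\theta,\omega)\,d\omega.
\]
The corresponding operator is a composition of two maps.
The first sends $f(u,y)$ to $\int e^{-\mathrm i\lambda\omega\cdot y}f(u,y)\,dy$ and has norm $(2\pi/\lambda)^{m/2}$ by Plancherel's theorem.
The second has kernel $e^{\mathrm i\lambda\phi}\chi$, where $\zeta=(u,\omega)$ and $\phi=\omega\cdot\Phi(u,\theta)$.
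Here $\det\partial_\theta\partial_\zeta\phi=\pm\Delta$.
H\"ormander's theorem gives $\|\mathcal K\|=O(\lambda^{-(d+m)/2})$.

Represent the residues of $y$ modulo $n$ by a cube $Y$ of $n^m$ integer points that contains all integer $y$ with $|y-\nu y_0|\le\nu/4$.
The transform is then a square $0$-$1$ matrix $\mathbf M$ of order $n^d$, with rows $t\in\Z_n^d$ and columns $(x,y)\in\Z_n^k\times Y$.
Each row contains $n^k$ ones.
Define a matrix $\mathbf K$ of the same shape by letting $\mathbf K_{t,(x,y)}$ be the mean of $\mathcal K$ over the cell $\nu^{-1}((t,x,y)+[0,1)^{2d})$.
The matrix $\nu^{-d}\mathbf K$ represents a compression of $\mathcal K$ to the orthonormal systems of normalized cell indicators.
Hence
\begin{equation}\label{eq:norm}
\|\mathbf K\|\le\nu^d\|\mathcal K\|=O(n^{k/2}).
\end{equation}

The sum $\Sigma=\sum\mathbf M_{t,(x,y)}\mathbf K_{t,(x,y)}$ has one term for each pair $(t,x)$.
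This term is zero unless the cell of $(t,x)$ contains a point $(\theta,u)$ with $\chi(u,\theta,\cdot)\not\equiv0$.
At every such point $|\nu\Phi(u,\theta)-pat_t(x)|\le E+O(1)$.
For large $n$ this gives $|pat_t(x)-\nu y_0|\le\nu/4$, so $pat_t(x)$ is its own representative in $Y$.
Consequently, in the integral defining this term, the phase $\lambda\,\omega\cdot(\Phi-y)$ is $O(\eta)$ wherever $\chi\ne0$.
Fix $\eta$ so that the phase is at most~1 in absolute value.
As $\cos1>1/2$, summing over the cells gives
\begin{equation}\label{eq:pair}
\operatorname{Re}\Sigma\ge\tfrac12\,\nu^{d+k}\iiint\chi.
\end{equation}

Let $s_1\ge s_2\ge\dots$ be the singular values of $\mathbf M$.
The trace inequality $|\Sigma|\le\|\mathbf K\|\sum s_i$, together with~\eqref{eq:norm} and~\eqref{eq:pair}, gives $\sum s_i\ge2c_1n^{d+k/2}$ for some constant $c_1>0$.
Counting the ones of $\mathbf M$ gives $\sum s_i^2=n^{d+k}$.
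Let $r$ be the number of $s_i$ that are at least $c_1n^{k/2}$.
The others sum to at most $c_1n^{d+k/2}$, so the Cauchy-Schwarz inequality yields
\[
c_1n^{d+k/2}\le s_1+\dots+s_r\le\sqrt{r\,n^{d+k}},\qquad\text{whence}\qquad r\ge c_1^2n^d.
\]

Finally, we apply Morgenstern's argument.
Suppose that $F$ operations compute $\mathbf M$.
List the pixels and the results obtained so far as rows of coefficients.
Initially this is the identity matrix, and each operation at most doubles the largest modulus of a minor.
So all minors of $\mathbf M$ have modulus at most $2^F$.
There are at most $4^{n^d}$ minors of order $r$.
By the Cauchy-Binet formula, the sum of their squares is at least $(s_1\cdots s_r)^2$.
Therefore
\[
F\ge r\log_2(c_1n^{k/2})-n^d,
\]
which proves the theorem. $\square$

\medskip
Together, the three theorems give the classification.

\medskip
\textbf{Corollary. Fix a family $\Phi$ of curves or hypersurfaces and a number $E>1/2$, and let $N=n^d+n^p$.
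The least number of operations that computes the Hough image, taken over all systems of patterns with error at most $E$, is $\Theta(N\log N)$ if $\Phi$ is rotating.
Otherwise it is $O(N)$, and summations suffice.
The constants depend on $\Phi$ and $E$.}

\section{Examples and discussion}
\label{sec:examples}

Table~\ref{tab:examples} applies the Corollary to several families.
In the first five rows, direct differentiation shows that $\Delta\not\equiv0$.
For example, cone-beam rays issue from a source that moves along a smooth trajectory $(\gamma_0,\gamma_1,\gamma_2)(\theta_1)$, and
\[
\Delta=-(u-\gamma_0)\ \omega\cdot\bigl((\gamma_1',\gamma_2')-\gamma_0'\,(\theta_2,\theta_3)\bigr).
\]
This is not identically zero for any non-constant trajectory.
For circular cones, $\partial_u\Phi$ has Euclidean length~1, so $\partial_u\partial_\theta\Phi$ has rank at most~1 and $\Delta\equiv0$.
Summing a volume over translates of a patch of a cone is thus asymptotically cheaper than summing it over planes, although the inputs, the outputs and the patterns have the same sizes.

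\begin{table}[ht]
\centering
\caption{Number of operations for any fixed error $E>1/2$.}\label{tab:examples}
\begin{tabular}{llccl}
\toprule
Family & $\Phi(u,\theta)$ & $d$ & $p$ & Complexity\\
\midrule
Lines & $\theta_1+\theta_2u$ & 2 & 2 & $\Theta(n^2\log n)$\\
Sinusoids & $\theta_1\cos\pi u+\theta_2\sin\pi u$ & 2 & 2 & $\Theta(n^2\log n)$\\
Hyperbolas & $\sqrt{(1+\theta_1)^2+\theta_2u^2}$ & 2 & 2 & $\Theta(n^2\log n)$\\
Planes & $\theta_1+\theta_2u_1+\theta_3u_2$ & 3 & 3 & $\Theta(n^3\log n)$\\
Cone-beam rays & $(\gamma_1,\gamma_2)+(u-\gamma_0)(\theta_2,\theta_3)$ & 3 & 3 & $\Theta(n^3\log n)$\\
Circular cones & $\theta_3+\|u+(1+\theta_1,1+\theta_2)\|_2$ & 3 & 3 & $O(n^3)$\\
Parabolas & $\theta_1+\theta_2u+\theta_3u^2$ & 2 & 3 & $O(n^3)$\\
Lines in space & $(\theta_1+\theta_2u,\ \theta_3+\theta_4u)$ & 3 & 4 & $O(n^4)$\\
\bottomrule
\end{tabular}
\end{table}

The model of computation matters.
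Unlike the algorithms of~\cite{BY,KNRT,SP}, $FHTP$ relies on cancellation, so it does not apply to maxima or to Boolean disjunction.
In the other direction, estimate~\eqref{eq:cost} holds for every $\beta>0$.
With constants of unrestricted modulus, the Fourier transform algorithm of the recent preprint~\cite{OAI} gives $\beta=1-10^{-13}$.
Granting that result, which is not used elsewhere in this paper, the bound on the coefficients cannot be dropped from Theorem~3.

Our patterns contain exactly one pixel over each $x$.
They select the nearest pixel whenever the ideal shape passes farther than $\eps$ from a pixel boundary, but we do not claim that they are monotone or connected.
We have not optimized the constants or implemented the algorithms, and we make no claim about running times at practical image sizes.

\section{Conclusion}
\label{sec:conclusion}

With subtraction and bounded multipliers, the asymptotic speed of the Brady-Yong algorithm is compatible with error $1/2+\eps$.
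This holds for every image size and for every smooth family of curves or hypersurfaces given as graphs.
In this model the cost is $\Theta(N\log N)$ for rotating families, and $O(N)$ summations suffice for all the others.
Three questions remain open here: the complexity at error exactly $1/2$, the upper bound for $p=d$ with $k,m\ge2$, and whether $O(N\log N)$ can be reached with additions and subtractions alone.

\end{document}
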